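# A Single Counting Argument for Sparse Matrix Vector Products in Parallel External Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greiner and Jacob bounded the cost of the MapReduce shuffle step from below by that of a sparse matrix vector product in the parallel external memory model (PEM). Their main theorem covers three layouts of the matrix. It concerns semiring programs, caches of at least three blocks, at most one processor per block of the matrix, and matrices that are sparse by a polynomial factor. We give a short, self-contained proof of this theorem. A program is regarded as a network that adds variables, and one encoding of such networks serves for all three layouts. No memory configurations are traced, and the argument ends in a single inequality. As a by-product, the bound for the best-case layout holds under the same sparsity condition as the other two.

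## 1 Introduction

In a round of MapReduce [5], the workers communicate only during the shuffle step, which carries the pairs emitted by the mappers to the reducers. Greiner and Jacob [9] studied the cost of this step in the PEM model of Arge et al. [3]. Their main result is a lower bound which shows that, for associative reduce functions and a wide range of parameters, one can do no better than to sort partially or to move the pairs one at a time. The purpose of this paper is to prove that bound more simply.

**The shuffle step.** Let the $N_M$ mappers index the columns of a matrix and the $N_R$ reducers its rows. Each of the $H$ intermediate pairs is then a non-zero entry. If mappers multiply and reducers add, one round computes a sparse matrix vector product. The order in which pairs are emitted corresponds to the layout of the matrix. It may be column by column with unsorted columns, column by column with sorted columns, or any order that suits the program.

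**Related work.** Aggarwal and Vitter [2] proved the I/O lower bound for permuting by comparing the number of short programs with the number of tasks. Bender et al. [4] extended this method to sparse matrix vector products over a semiring, and Greiner and Jacob carried it over to non-square matrices [8] and to the PEM [9]. Counting bounds for permuting and related problems in the PEM appear in [7, 11].

The proofs of the matrix vector bound that we know of follow [4] and count memory configurations. Copies of vector elements are traced forwards in time, and partial sums backwards. The best-case layout needs both traces and a third count for the multiplications, which results in an implicit inequality for the number of I/Os. In [9], the estimates are then completed by case distinctions for the individual layouts, using a technical lemma on the parameters.

We keep several earlier ideas. The comparison of programs with tasks, and the fact that the order within a block is free, come from [2]. Setting a vector to all ones comes from [4], and emptying the cache periodically goes back to Hong and Kung [10]. That the average processor has use for only about $H/P$ cells is observed in [9]. Adler et al. [1] and Farhadi et al. [6] turn an execution into a graph on blocks to obtain conditional bounds from network coding. Our graph has a node for every cell transferred, and we count such graphs in the spirit of Shannon's count of circuits [12].

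**Our contribution.** We prove all three parts of Theorem 1 of [9] from one lemma. The lemma bounds the number of ways in which a short program can form sums with $H$ summands in total. It does not mention matrices or layouts, and it makes no distinction between vector elements, products and partial sums. This removes the two traces, the count of multiplications, the implicit inequality and the parameter lemma. Each layout requires only an elementary count of tasks. The extra density restriction that [9] imposes for the best-case layout turns out to be unnecessary.

**Outline.** Section 2 fixes the model. Section 3 states the theorem and the two counts behind it, and explains the encoding. Complete proofs are in Appendix A.

## 2 The parallel external memory model

There are $P$ processors, each with an initially empty cache of $M$ cells. They share an external memory that is divided into blocks of $B$ cells. In one parallel I/O, or *step*, each processor reads a block, writes a block, or is idle. Reads may be concurrent and return the content before the step, while writes are exclusive.

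As in [4, 9], computation takes place in a commutative semiring. Between steps, a processor may copy, delete, rearrange, add and multiply elements in its cache, and create the constants $0$ and $1$, all free of charge. Empty cells count as $0$.

A *program* is a fixed sequence of such operations. It may be tailored to the structure of the task, but it has to be correct for all input values from every commutative semiring. We therefore treat the inputs as variables and all elements as polynomials with non-negative integer coefficients.

## 3 Lower bounds for the shuffle step

A *task* of the combined matrix vector product specifies the positions of the $H$ non-zero entries $a_{ij}$ of an $N_R\times N_M$ matrix. For each entry it also selects one of $v$ input vectors, $\alpha_{ij}$, and one of $w$ output vectors, $\beta_{ij}$. The program has to compute

$$
y_i^{(\beta)}=\sum_{j:\ \beta_{ij}=\beta} a_{ij}\,x_j^{(\alpha_{ij})}
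\qquad(1\le i\le N_R,\ 1\le \beta\le w).
$$

The vectors have fixed positions in external memory. In *mixed column layout*, the entries fill consecutive blocks column after column, and the order within each column is part of the task. In *column major layout*, each column is in addition sorted by row. In *best-case layout*, the program chooses where the entries are stored. Throughout, let

$$
d=\max\Bigl\{2,\ \min\Bigl\{\frac MB,\ \frac H{PB}\Bigr\}\Bigr\}.
$$

**Theorem 1.** *Let $M\ge 3B$, $P\le H/B$ and $0<\epsilon\le1$. Assume $H/N_R\le N_M^{1-\epsilon}$, $H/N_M\le N_R^{1-\epsilon}$, $1\le v\le H/N_M$ and $1\le w\le H/N_R$. Then the combined matrix vector product requires at least*

$$
\frac{\epsilon}{57}\,\min\Bigl\{\frac HP,\ \frac H{PB}\log_d K\Bigr\}
$$

*parallel I/Os in the worst case, where*

- *$K=N_Rw/B$ for mixed column layout,*
- *$K=\min\{N_MN_Rw/H,\ N_Rw/B\}$ for column major layout,*
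- *$K=N_MN_Rvw/(HB)$ for best-case layout.*

The first two bounds are those of [9, Theorem 1]. The third is stated there only for $\epsilon=5/6$, and with $\min\{M,H/P\}\ge B$ in place of $B$ in $K$, so it follows from ours.

The maximum with $2$ keeps the base of the logarithm from degenerating to $1$ as $P$ approaches $H/B$. The statement in [9] omits it, but the proofs there use the base $\min\{M/B,\,2H/(PB)\}$, which is at least our $d$.

The proof concerns a more basic job. Fix at most $H$ positions of external memory as *sources*, and at most $H$ positions as *targets*. Initially, the sources hold distinct variables. All other cells hold constants, which may depend on the program. A *pattern* assigns to each target a sum of distinct variables, possibly empty, with at most $H$ summands over all targets. A variable may occur in several sums. A program *computes* the pattern if it leaves these sums in the targets.

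**Lemma 2.** *Let $M\ge3B$ and $T=3P\ell\le H$. For fixed sources and targets, the number of patterns that can be computed in $\ell$ steps is at most*

$$
B^H\,(7H)^T\,(87d)^{BT+H}.
$$

The idea is to record, for every element that a processor reads, the cells written by this processor to which the element contributes. Such a cell is identified by a delay and a position within a block. Once the caches are emptied periodically, the average delay is $O(d)$. The position can be left out for one contribution to each cell, because we are free to sort the block accordingly. Positions remain to be recorded only for the additions and the final results, and there are at most $H$ of these.

Setting either the vectors or the matrix entries to $1$ turns a task into a pattern. This gives the other side of the count.

**Lemma 3.** *Under the assumptions of Theorem 1, suppose that every task in a given layout can be solved in $\ell$ steps. Then, for some fixed sources and targets, at least $(KB/15)^H$ patterns can be computed in $\ell$ steps.*

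When the two counts are compared, the factor $B^H$ cancels, and Theorem 1 follows by taking logarithms.

## 4 Conclusion

The three bounds have a common cause. Apart from $H$ positions within blocks, a program that reads the whole matrix makes only $O(\log H+B\log d)$ bits' worth of choices per block transfer. The first term leads to the bound $H/P$ and the second to the sorting bound. The layout affects only the number of patterns that have to be told apart.

Like the earlier proofs, ours depends on the absence of subtraction. The separate bounds of [9] for transposition and for scattering and gathering are not treated here.

## A Lower bounds

Logarithms without a base are binary. For integers $1\le k\le N$ and $s\ge0$, and real $b>0$, we use the standard estimates

$$
\binom Nk\ge\Bigl(\frac Nk\Bigr)^k,\qquad
\sum_{i=0}^k\binom Ni\le\Bigl(\frac{eN}k\Bigr)^k,\qquad
s!\ge b^se^{-b}.
$$

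The last one holds because $b^s/s!$ is a term of the series for $e^b$.

### Counting patterns

We prove Lemma 2. Consider a program that computes a pattern in $\ell$ steps, and put $n=BT+H$.

**Normalisation.** Let $\mu=\lceil M/B\rceil$. After every $\mu$ steps, let each processor write its cache to $\mu$ scratch blocks, erase it, and read it back. The new program has at most $3\ell$ steps, and no cache goes without erasure for more than $3\mu\le4M/B$ steps. The capacity of the caches plays no further role.

At most $2H$ blocks contain a source or a target, and at most $T\le H$ other blocks are accessed. After renaming the latter, all addresses lie in a fixed set of size $3H$. The *schedule* states, for each processor and each of the $3\ell$ steps, whether it reads, writes or is idle, and which address it uses. There are at most $(6H+1)^T\le(7H)^T$ schedules.

**Abstraction.** We replace the program by an acyclic network. Its nodes are the initial cells of external memory, $B$ *read cells* for every read, and $B$ *written cells* for every write. Each read cell has one incoming edge, from the initial or written cell of which it is a copy. The nodes that occupy the targets at the end are the *results*. Everything so far is determined by the schedule.

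Call an element *plain* if it is a non-empty sum of distinct variables. Since coefficients are non-negative integers, two facts hold:

- If $fg$ is plain, then one of the factors is $1$.
- If $f+g$ is plain, then one summand is $0$, or both are plain and have no variable in common.

By induction on the operations, every plain element in a cache is therefore the sum of a set of plain cells that this processor has read since its last erasure.

For each plain written cell, choose such a set and draw an edge from each of its members to the written cell. We call these edges *wires*. The *length* of a wire is the step of its head minus the step of its tail, an integer between $1$ and $4M/B$. Delete all wires from which no result can be reached.

Consider a result with $k\ge1$ summands. Each node from which it can be reached is plain, and is either a source or the sum of its predecessors. Hence each such node can be reached from a source, and the coefficient of a variable in the result is the number of paths from its source to the result. No coefficient exceeds $1$, so each of these nodes has exactly one path to the result. They thus form a tree whose $k$ leaves are the sources of the summands. No wire enters a result that is $0$.

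It follows that the network determines the pattern. Moreover, there are at most $H$ paths from sources to results, and every wire lies on one of them.

For each cell with incoming wires, choose one of them as its *main wire*. *Mark* all wires that are not main, and also the main wires of the results. We claim:

1. At most $H$ wires are marked.
2. There are at most $n$ wires.
3. The lengths of all wires add up to at most $4dn$.

In a tree with $k$ leaves, the in-degrees of the inner nodes exceed $1$ by $k-1$ in total. The tree of a result with $k$ summands therefore contains $k-1$ wires that are not main, and its root has at most one main wire. Summing over the results gives (1).

The unmarked wires end in distinct written cells, of which there are at most $BT$. Together with (1), this gives (2).

By (2), the total length is at most $4nM/B$. Also, the wires on a path cover disjoint periods of time, so each of the at most $H$ paths contributes at most $3\ell$. The total length is therefore also at most

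$$
3\ell H=BT\cdot\frac H{PB}\le n\cdot\frac H{PB}.
$$

The two bounds give (3).

**Description of programs.** Order the read cells by step, then by processor, then by position in the block, and order the written cells in the same way.

Go through the writes chronologically. In each, permute the written cells that are not results so that those with a main wire come first, in the order of the tails of their main wires. Apply the same permutation to every read of this written block. Edges move with their nodes. The tails used for sorting were read before the current write, so they are never moved again. Since sources and results stay in place, the network still has the same schedule and determines the same pattern.

Now list all wires in the order of their tails, breaking ties by their heads. The sorting ensures the following property.

> $(*)$ The $r$-th unmarked wire in the list that enters a given write ends in the $r$-th of its cells that are not results.

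Besides the schedule, we record four sequences along this list.

- **The tails.** They form a non-decreasing sequence of at most $n$ terms, taken from at most $n$ read cells. There are at most $\binom{2n}n\le4^n$ possibilities.
- **The lengths.** By (2) and (3), their partial sums form a subset of $\{1,\dots,\lfloor4dn\rfloor\}$ of size at most $n$. There are at most $(4ed)^n$ possibilities.
- **The marks.** The number of wires is now known, so there are at most $2^n$ possibilities.
- **For each marked wire, the position of its head within the block.** By (1), there are at most $B^H$ possibilities.

These data determine the network. Indeed, a wire stays with one processor, so its tail and its length identify the write in which it ends. The cell within that write is recorded if the wire is marked, and is given by $(*)$ otherwise. Since $32e<87$, the number of patterns is at most

$$
(7H)^T\cdot4^n\cdot(4ed)^n\cdot2^n\cdot B^H\ \le\ B^H(7H)^T(87d)^n .
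$$

This proves Lemma 2. ∎

### Counting tasks

We prove Lemma 3. In every layout, the targets are the $N_Rw\le H$ positions of the output vectors.

**Best-case layout.** Set all matrix entries to $1$. They become constants, so their placement is irrelevant. The sources are the $N_Mv\le H$ positions of the input vectors.

The summands of an output element come from different columns, so each task gives a pattern. The variable $x_j^{(\alpha)}$ occurs in $y_i^{(\beta)}$ exactly if $(i,j)$ is an entry with $\alpha_{ij}=\alpha$ and $\beta_{ij}=\beta$. Different tasks therefore give different patterns, and their number is

$$
\binom{N_MN_R}{H}(vw)^H\ge\Bigl(\frac{N_MN_Rvw}{H}\Bigr)^H=(KB)^H .
$$

**Mixed column layout.** Set all elements of the input vectors to $1$, and take the $H$ positions of the matrix as sources. Fix column sizes $h_j\in\{\lfloor H/N_M\rfloor,\lceil H/N_M\rceil\}$ with sum $H$. Since $1\le H/N_M\le N_R$, we have

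$$
1\le h_j\le\min\{N_R,\ 2H/N_M\}.
$$

Consider the tasks with these column sizes and with all $\alpha_{ij}=1$. The pattern reveals the row and the output vector of each stored entry, so it determines the task. The number of patterns is thus

$$
w^H\prod_j h_j!\binom{N_R}{h_j}
\ \ge\ w^H\prod_j\Bigl(\frac{h_j}e\Bigr)^{h_j}\Bigl(\frac{N_R}{h_j}\Bigr)^{h_j}
=\Bigl(\frac{N_Rw}e\Bigr)^H=\Bigl(\frac{KB}{e}\Bigr)^H .
$$

**Column major layout.** Use the same substitution, sources and column sizes, again with all $\alpha_{ij}=1$. With sorted columns, the number of tasks is

$$
w^H\prod_j\binom{N_R}{h_j}\ge\Bigl(\frac{N_MN_Rw}{2H}\Bigr)^H .
$$

Each of them yields many patterns. Let $b=\min\{B,\ H/N_M\}$. Cut the $H$ positions at all column boundaries and all block boundaries. This gives $q\le N_M+H/B\le2H/b$ *segments*, say of sizes $s_1,\dots,s_q$. The number of permutations of the positions that preserve every segment is

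$$
\prod_{t=1}^q s_t!\ \ge\ b^He^{-bq}\ \ge\ (b/e^2)^H .
$$

A program can apply such a permutation without additional steps, by rearranging its cache whenever it reads a matrix block in its initial state. It then computes the correspondingly permuted pattern.

That pattern determines both the task and the permutation. The rows within a segment are distinct, and sorting them recovers the original order. Since $KB=N_MN_Rwb/H$ and $2e^2<15$, the number of patterns is at least

$$
\Bigl(\frac{N_MN_Rwb}{2e^2H}\Bigr)^H\ge\Bigl(\frac{KB}{15}\Bigr)^H .
$$

This proves Lemma 3. ∎

### Combining the bounds

*Proof of Theorem 1.* Suppose that $\ell$ steps suffice for every task, and let $T=3P\ell$. We may assume $K>1$ and $T\le H$, since otherwise the bound is immediate. Lemmas 2 and 3 give

$$
K^H\le15^H\,(7H)^T\,(87d)^{BT+H}.
$$

Every matrix entry has to be read, so $H\le BP\ell=BT/3$. As $d\ge2$, we have $15\le d^4$, $7\le d^{3B}$ and $87d\le d^8$. Hence

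$$
K^H\le H^T d^{\,11BT+12H}\le\bigl(H\,d^{15B}\bigr)^T .
$$

In all three layouts $KB\ge N_MN_R/H$, because $H\ge N_M$. By the sparsity assumptions, $N_MN_R/H$ is at least $N_M^\epsilon$ and at least $N_R^\epsilon$. It is therefore at least $(N_MN_R)^{\epsilon/2}\ge H^{\epsilon/2}$, and so

$$
\log H\le\frac2\epsilon\log(KB)\le\frac2\epsilon\,(\log K+B\log d).
$$

Together, the last two displays yield

$$
H\log K\ \le\ T\,(\log H+15B\log d)\ \le\ \frac{19\,T}{\epsilon}\max\{\log K,\ B\log d\}.
$$

With $T=3P\ell$, this is

$$
\ell\ \ge\ \frac\epsilon{57}\,\min\Bigl\{\frac HP,\ \frac H{PB}\log_dK\Bigr\}. \qquad ∎
$$
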